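# A NECESSARY AND SUFFICIENT CONDITION FOR UNIFORM AVERAGE OPTIMALITY OF PERIODIC FORECAST HORIZON STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hopp, Bean and Smith proved that a uniform Doeblin condition makes periodic forecast horizon (PFH) optimal strategies average optimal. We keep their definition of average optimality and consider undiscounted non-homogeneous Markov decision processes with countably many states, finite action sets and bounded rewards. We show that the implication holds, uniformly in the rewards, if and only if any two strategies can be spliced at stage $k$ at cost $o(k)$. A weaker steering condition is necessary and sufficient for average optimal strategies to exist for all rewards, and a weighted PFH criterion then finds them. Without uniformity, the six-state transition laws for which the implication holds for all rewards form a non-Borel set.

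---

An infinite horizon problem with time-varying data is usually approached through its finite horizon truncations. Hopp, Bean and Smith [1987] call a limit point of finite horizon optima *periodic forecast horizon* (PFH) optimal. They call a strategy *average optimal* if no competitor leads it by a fixed positive amount per period at infinitely many horizons. Their main result, Theorem 7, shows that the first property implies the second. Without discounting, it requires every transition matrix to have a column bounded below by a fixed positive constant.

Later work has supplied other sufficient conditions. Bean, Smith and Lasserre [1990] and Park, Bean and Smith [1993] continue the use of coefficients of ergodicity. Stettner [2025] treats Polish state spaces and lets the coefficients vary with time, provided the resulting bounds on relative values stay bounded. Schochetman and Smith [1998] use reachability in deterministic problems. Closest to our work, Wachs, Schochetman and Smith [2011] weaken reachability to an approximate property of state distributions, and deduce average optimality of a strengthened class of efficient strategies. Cao [2021] studies the different question of optimality conditions for a given strategy and given rewards.

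We ask which transition laws make the implication true for all bounded rewards. Throughout, states are countable, action sets are finite, and average optimality has the meaning above. There are four results.

1. The worst case regret of PFH optimal strategies at stage $k$ equals, up to a logarithmic factor, a *splicing cost* that depends only on the transition law. This gives an exact condition for the implication to hold uniformly in the rewards (Theorem 1).
2. Average optimal strategies exist for all rewards exactly when the law is *steerable*. PFH optimality with stage weights $(t+1)^{-2}$ then implies average optimality for the unweighted problem (Theorem 4). No criterion can succeed for all rewards on a larger class of laws.
3. For nondegenerate laws, which include all deterministic ones, steerability is also the exact condition for the unweighted implication (Theorem 5). We also determine exactly which sequences of one-step ergodic coefficients guarantee it (Corollary 6).
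4. For general laws, even with six states, the unweighted implication without uniformity has no Borel characterization (Theorem 7).

Several of the ideas have earlier sources. Steerability is an approximate reachability condition of the kind introduced by Wachs, Schochetman and Smith. Our contributions there are its necessity and the weighted criterion. Splicing resembles the specification property of Bowen [1971] and its relaxation by Pfister and Sullivan [2007]. Hutter [2006] relates power weights to average reward. Leike, Lattimore, Orseau and Hutter [2016] derive sublinear regret from discounted optimality, assuming recoverability of values and a sublinear effective horizon, which excludes our weights.

Section one fixes notation. Splicing is treated in section two and steering in section three. Section four draws conclusions, and the appendix contains the six-state construction.

## 1. Problem Formulation

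### 1.1 Notation

The state set $S$ is finite or countable. In state $s$ at stage $t\ge0$, an action $a$ is chosen from a finite nonempty set, and the next state has distribution $p_t(\cdot\mid s,a)$. These data form the *law*. A *reward sequence* $r$ assigns rewards $r_t(s,a)\in[0,1]$. Any bounded rewards can be rescaled to this range.

A strategy $x$ selects an action $x_t(s)$ for every stage and state. All such selections are feasible, and they form the set $X$. The randomized Markov strategies form the set $\Pi\supseteq X$. Both sets are compact in the product topology. We write $P_t(x_t)$ for the transition matrix and $T_k^l(x)=P_k(x_k)\cdots P_{l-1}(x_{l-1})$.

Fix an initial state $i$. Under $\pi\in\Pi$, let $\mu_t(\pi)$ be the distribution of the state at stage $t$, and $q_t(\pi)$ that of the state and action. Writing expectations as products, put
$$g_t(\pi)=q_t(\pi)r_t,\qquad V(\pi;N)=\sum_{t<N}g_t(\pi),\qquad \Delta(\pi;N)=\max_{y\in\Pi}V(y;N)-V(\pi;N).$$
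We call $\Delta$ the *regret*. Dependence on $i$ is suppressed, and **every condition and conclusion is understood to hold for each initial state**.

Let $K_t=\{\mu_t(\pi):\pi\in\Pi\}$. Let $K_{k,l}(\mu)$ be the set of distributions attainable at stage $l$ from distribution $\mu$ at stage $k$. Distances are measured in total variation:
$$\|\mu-\nu\|=\max_{0\le f\le1}(\mu-\nu)f .$$

We use three standard facts.

* *Backward induction.* For bounded rewards on finitely many stages and a bounded terminal reward, one member of $X$ is optimal over $\Pi$ from every stage and state (Puterman [1994], Chapter 4).
* *Convexity.* From a given starting distribution, a mixture of strategies has the same $q_t$ as some member of $\Pi$ (Derman and Strauch [1966]). Also, $\pi\mapsto q_t(\pi)$ is continuous, by dominated convergence and Scheffé's lemma. Thus $K_t$, $K_{k,l}(\mu)$ and $\{(q_t(\pi))_{t<N}:\pi\in\Pi\}$ are convex and compact.
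* *Minimax.* For a function on a product of two compact convex sets that is affine and continuous in each variable, minimum and maximum may be interchanged (Sion [1958]). We apply this with $[0,1]$-valued functions under pointwise convergence.

### 1.2 Three Properties of a Law

A strategy in $X$ is *$N$-optimal* if it maximizes $V(\cdot;N)$ for every initial state. The following criteria are those of Hopp, Bean and Smith.

**Definition:** A strategy $x^*$ is *PFH optimal* if it is a limit of $N_m$-optimal strategies with $N_m\to\infty$. It is *average optimal* if
$$\liminf_{N\to\infty}\{V(x^*;N)-V(x;N)\}/N\ge0\quad\text{for all }x\in X.$$

PFH optimal strategies exist by compactness. Let $G(k)$ be the supremum of $\Delta(x^*;k)$ over all reward sequences and their PFH optimal strategies $x^*$. A law may have the following properties.

**(U)** $G(k)=o(k)$.

**(P)** For every reward sequence, every PFH optimal strategy is average optimal.

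**(E)** For every reward sequence, an average optimal strategy exists.

Clearly (U) implies (P), and (P) implies (E). Hopp, Bean and Smith state (P), but their proof bounds $G(k)$ by a constant and so gives the uniform property (U).

## 2. Splicing

### 2.1 Uniform Average Optimality

**Definition:** The *splicing cost* at stage $k\ge1$ is
$$\sigma(k)=\sup_{N>k}\ \sup_{y,x\in\Pi}\ \min_{z\in\Pi}\Big\{\sum_{t<k}\|q_t(y)-q_t(z)\|+\sum_{k\le t<N}\|q_t(x)-q_t(z)\|\Big\}.$$

The strategy $z$ imitates $y$ before stage $k$ and $x$ afterwards. It may prepare for the change in advance, and it need never match either strategy exactly.

**Theorem 1:** For every law and every $k\ge1$,
$$G(k)\le\sigma(k)\le G(k)\Big(1+\ln\frac{k}{G(k)}\Big),$$
where the right side is zero if $G(k)=0$. Consequently, (U) holds if and only if $\sigma(k)=o(k)$.

**Proof:** Let $x$ be $N$-optimal with $N>k$, let $y$ be $k$-optimal, and let $z$ attain the minimum in the definition. Then
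$$V(x;N)\ge V(z;N)\ge V(y;k)+\{V(x;N)-V(x;k)\}-\sigma(k).$$
Hence $\Delta(x;k)\le\sigma(k)$. This bound passes to limits of such $x$, so $G(k)\le\sigma(k)$.

For the other inequality, fix $N,y,x$ and let $D$ be the corresponding minimum. By the minimax theorem there are rewards $r_t\in[0,1]$, $t<N$, such that
$$D=F(y)+H(x)-\max_z\{F(z)+H(z)\},$$
where $F(z)=\sum_{t<k}q_t(z)r_t$ and $H(z)=\sum_{k\le t<N}q_t(z)r_t$. Put $F^*=\max F$ and $\varphi(\lambda)=\max(\lambda F+H)$. Then
$$D\le F^*+\varphi(0)-\varphi(1).$$

For $0<\lambda\le1$, consider the reward sequence equal to $\lambda r_t$ for $t<k$, to $r_t$ for $k\le t<N$, and to zero afterwards. An $N$-optimal strategy $x^\lambda$ for these rewards is optimal for all longer horizons, and so is PFH optimal. Its regret at stage $k$ satisfies
$$\lambda\{F^*-F(x^\lambda)\}\le G(k).$$
Also $F^*-F(x^\lambda)\le k$. The function $\varphi$ is convex and Lipschitz, and $F(x^\lambda)$ is a subgradient at $\lambda$. Therefore
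$$D\le\int_0^1\{F^*-F(x^\lambda)\}\,d\lambda\le\int_0^1\min\{k,G(k)/\lambda\}\,d\lambda .$$
Since $G(k)\le k$, the last integral equals the stated bound. The final assertion follows because $\gamma(1-\ln\gamma)\to0$ as $\gamma\downarrow0$. ∎

The condition does not require bounded relative values. For example, take two states, and let the only decision be the choice of the state at stage 1. Thereafter state 1 is absorbing, and state 2 persists at stage $t$ with probability $t/(t+1)$. Taking $z=x$ gives $\sigma(k)\le2+\ln k$. Yet if only state 2 pays, at unit rate, the difference between the values of the two states diverges with the horizon at every stage $k\ge1$.

### 2.2 A Controlled Coefficient of Ergodicity

The usual coefficients of a stochastic matrix are
$$\tau_1(P)=\sup_{s,s'}\|P(s,\cdot)-P(s',\cdot)\|,\qquad c(P)=1-\sup_{s'}\inf_sP(s,s').$$
The first is submultiplicative, and $\tau_1\le c$ (Seneta [1981]). With $\delta_s$ the point mass at $s$, define
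$$\kappa(k,l)=\sup_{s,s'\in S}\ \sup_{x\in X}\ \operatorname{dist}\big(\delta_sT_k^l(x),\,K_{k,l}(\delta_{s'})\big).$$
The process started at $s'$ may choose its own actions, so $\kappa(k,l)\le\sup_x\tau_1(T_k^l(x))$. The familiar contraction argument for relative values (compare Morton and Wecker [1977]) now gives a convenient test for (U).

**Theorem 2:** Suppose there is $\gamma<1$ such that, for each $\theta>1$, $\kappa(k,\lceil\theta k\rceil)\le\gamma$ for all large $k$. Then (U) holds.

**Proof:** Fix $r$ and $N$. Let $v_t(s)$ be the optimal reward over stages $t,\dots,N-1$ from state $s$, with $v_t=0$ for $t\ge N$. Put
$$\operatorname{sp}(v_t)=\sup v_t-\inf v_t,\qquad \omega_t=\max_{\mu,\nu\in K_t}(\nu-\mu)v_t .$$
If $x$ is $N$-optimal and $k<N$, then $V(x;k)+\mu_k(x)v_k\ge V(y;k)+\mu_k(y)v_k$ for every $y$. Hence
$$\Delta(x;k)\le\omega_k\le\operatorname{sp}(v_k).\tag{1}$$

Let $l\ge k$. The strategy $\bar x$ given by backward induction satisfies $v_k(s)\le l-k+\delta_sT_k^l(\bar x)v_l$. Rewards are nonnegative, so $v_k(s')\ge\nu v_l$ for every $\nu\in K_{k,l}(\delta_{s'})$. Subtracting gives
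$$\operatorname{sp}(v_k)\le l-k+\kappa(k,l)\operatorname{sp}(v_l).\tag{2}$$

Choose $\epsilon>0$ with $\gamma(1+2\epsilon)<1$. Iterate (2) along $k_0=k$, $k_{j+1}=\lceil(1+\epsilon)k_j\rceil$. For $k\ge1/\epsilon$ we have $k_{j+1}\le(1+2\epsilon)k_j$. Thus, beyond a threshold independent of $r$ and $N$,
$$\operatorname{sp}(v_k)\le\sum_{j\ge0}\gamma^j\,2\epsilon(1+2\epsilon)^jk=\frac{2\epsilon k}{1-\gamma(1+2\epsilon)}.\tag{3}$$
By (1) this also bounds $G(k)$. Let $\epsilon\downarrow0$. ∎

If $c(P_k(x_k))\le a_0<1$ throughout, then (2) with $l=k+1$ gives $G(k)\le1/(1-a_0)$, which recovers the theorem of Hopp, Bean and Smith. Theorem 2 also covers a process whose state can be chosen freely when $t$ is a perfect square and is frozen otherwise. There, the strategy that never moves is not even weakly ergodic.

## 3. Conditions for the Existence of Average Optimal Strategies

### 3.1 Steering

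For $k\le l$, let
$$d(k,l)=\sup_{\mu\in K_k}\ \sup_{\nu\in K_l}\ \operatorname{dist}\big(\nu,K_{k,l}(\mu)\big).$$
This measures how much the first $k$ decisions can restrict what is attainable at stage $l$.

**Definition:** A law is *steerable* if $d(k,\lceil\theta k\rceil)\to0$ as $k\to\infty$, for every $\theta>1$.

Write $(B_tu)(s)=\max_a\sum_{s'}p_t(s'\mid s,a)u(s')$.

**Lemma 3:** Let $k\le l$.

(a) For $y,x\in\Pi$, some $z\in\Pi$ agrees with $y$ before stage $k$ and has $\|q_t(z)-q_t(x)\|\le d(k,l)$ for all $t\ge l$.

(b) $d(k,l)$ is nonincreasing in $l$.

(c) If $d(k,l)>\gamma$, there are $y\in X$ and $u_0,\dots,u_l:S\to[0,1]$ such that $u_t=B_tu_{t+1}$ for $t<l$ and $\mu_k(y)u_k\le u_0(i)-\gamma$.

**Proof:** For (a), follow $y$ before stage $k$, bring the distribution at stage $l$ within $d(k,l)$ of $\mu_l(x)$, and then follow $x$. Applying the same policies to two distributions cannot increase their distance. Part (b) follows from (a).

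For (c), choose $\mu\in K_k$ and $\nu\in K_l$ with $\operatorname{dist}(\nu,K_{k,l}(\mu))>\gamma$. By the minimax theorem, some $u_l:S\to[0,1]$ has
$$\nu u_l-\max_{\nu'\in K_{k,l}(\mu)}\nu'u_l>\gamma .$$
Define $u_t=B_tu_{t+1}$ backwards. The maximum above equals $\mu u_k$, and $\nu u_l\le u_0(i)$. By backward induction, some $y\in X$ minimizes $\mu_k(\cdot)u_k$ over $\Pi$. This $y$ has the required property. ∎

### 3.2 Tapered PFH Optimality

**Definition:** Let $w_t=(t+1)^{-2}$. A strategy is *tapered PFH optimal* for $r$ if it is PFH optimal for the rewards $w_tr_t$.

Such a strategy maximizes $W(\pi)=\sum_tw_tg_t(\pi)$ over $\Pi$, because this series of continuous functions converges uniformly. In particular, its expected reward cannot be raised in one stage without being lowered in another. The criterion therefore remains sensitive to early decisions. Below, regret and average optimality refer to the original rewards $r$.

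**Theorem 4:** For every law the following are equivalent.

(a) The law is steerable.

(b) $\Delta(x;N)=o(N)$, uniformly over reward sequences and their tapered PFH optimal strategies $x$.

(c) For every reward sequence, tapered PFH optimality implies average optimality.

(d) Property (E) holds.

**Proof:** Clearly (b) implies (c), and (c) implies (d).

*(a) implies (b).* Let $x$ be tapered PFH optimal, let $y\in\Pi$, and fix $0<\epsilon<1$. For $k\ge1$ put
$$l=k+\lceil\epsilon k\rceil,\quad k'=\lceil(1+\epsilon^2)k\rceil,\quad l'=\lceil(1+\epsilon^2)l\rceil,\quad \beta_k=d(k,k')+d(l,l').$$
Then $l\le2k$ and $\beta_k\to0$. Apply Lemma 3(a) twice, first to pass from $x$ to $y$ between stages $k$ and $k'$, and then to return to $x$ between stages $l$ and $l'$. The resulting $z$ agrees with $x$ before stage $k$ and satisfies
$$g_t(z)\ge g_t(y)-\beta_k-\mathbf 1_{\{t<k'\}}\quad(k\le t<l),$$
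$$g_t(z)\ge g_t(x)-\beta_k-\mathbf 1_{\{t<l'\}}\quad(t\ge l).$$
We have $W(z)\le W(x)$ and $\sum_{t\ge k}w_t\le1/k\le4kw_k$. Also $(k'-k)+(l'-l)\le3\epsilon^2k+2$. Hence
$$\sum_{k\le t<l}\frac{w_t}{w_k}\{g_t(y)-g_t(x)\}\le3\epsilon^2k+2+4k\beta_k .$$

In this window $1-2\epsilon\le w_t/w_k\le1$. Choose $k_0$ so that $2+4k\beta_k\le\epsilon^2k$ for $k\ge k_0$. For these $k$,
$$\sum_{k\le t<l}\{g_t(y)-g_t(x)\}\le2\epsilon(l-k)+4\epsilon^2k\le6\epsilon(l-k).$$
Cover $[k_0,N)$ by consecutive windows of this form. A final incomplete window has at most $\epsilon N$ stages, so $\Delta(x;N)\le k_0+7\epsilon N$. Since $k_0$ does not depend on $r$ or $x$, (b) follows.

*(d) implies (a).* Suppose the law is not steerable. Then for some initial state $i$, some $\theta>1$ and some $\gamma>0$, infinitely many $k$ have $d(k,\lceil\theta k\rceil)>\gamma$. We first construct rewards on a single block of stages.

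For such a $k$, put $b=\lfloor(\theta-1)k/2\rfloor$. Take $u_t$ and $y^-$ from Lemma 3(c), and let $y^+\in X$ attain the maxima in $u_t=B_tu_{t+1}$. For any strategy $\pi$, the quantity
$$e_t(\pi)=u_0(i)-\mu_t(\pi)u_t$$
is nonnegative and nondecreasing in $t$. Moreover $e_t(y^+)=0$, and $e_t(y^-)\ge\gamma$ for $t\ge k$. Set
$$r_t(s,a)=\begin{cases}(1-u_t(s))/2,&k\le t<k+b,\\ u_t(s),&k+b\le t<k+2b.\end{cases}$$
Let $R^-(\pi)$ be the expected reward in the first half of the block, and $R^+(\pi)$ that in the whole block. Put $E(\pi)=\sum_{k\le t<k+b}e_t(\pi)$. There is a constant $C$ with $R^-(\pi)=C+E(\pi)/2$, while
$$R^+(\pi)=R^+(y^+)+\tfrac12E(\pi)-\sum_{k+b\le t<k+2b}e_t(\pi)\le R^+(y^+)-\tfrac12E(\pi).$$
Therefore every $\pi$ satisfies
$$\{R^-(y^-)-R^-(\pi)\}+\{R^+(y^+)-R^+(\pi)\}\ge\gamma b/2.\tag{4}$$

Now use disjoint blocks $[k_j,m_j)$, where $m_j=k_j+2b_j$, $m_0=0$ and $m_{j-1}/k_j\to0$. Rewards are zero outside the blocks. We need two fixed competitors $\bar y^\pm\in X$ such that, in block $j$,
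$$R_j^\pm(\bar y^\pm)\ge R_j^\pm(y_j^\pm)-o(k_j).\tag{5}$$

*Case 1: $d(m,l)\to0$ as $l\to\infty$, for every $m$.* Space the blocks so that also $d(m_{j-1},k_j)\to0$. On $[m_{j-1},m_j)$, let $\bar y^\pm$ use the policies given by backward induction for the objective $R_j^\pm$. These are optimal from every distribution at stage $m_{j-1}$. They therefore do at least as well as steering toward $y_j^\pm$ by Lemma 3(a). This gives (5), with error at most $2b_jd(m_{j-1},k_j)$.

*Case 2: otherwise.* By Lemma 3(b), after decreasing $\gamma$ there is $m$ with $d(m,l)>\gamma$ for all $l\ge m$. Apply Lemma 3(c) for each $l$, and pass to a subsequence along which the strategies and all the values $u_t(s)$ converge. Dominated convergence yields $y^-\in X$ and an infinite sequence $u_t=B_tu_{t+1}$ with $e_m(y^-)\ge\gamma$. Take $k_1\ge m$ and build every block from this one sequence. Then $y^\pm$ do not depend on the block, and (5) holds with $\bar y^\pm=y^\pm$.

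In both cases the rewards before block $j$ total at most $m_{j-1}=o(k_j)$. By (4) and (5), every $\pi$ satisfies
$$\{V(\bar y^-;k_j+b_j)-V(\pi;k_j+b_j)\}+\{V(\bar y^+;m_j)-V(\pi;m_j)\}\ge\frac{\gamma(\theta-1)}4k_j-o(k_j).$$
If $\pi$ were average optimal, each term in braces would be at most $o(k_j)$. Hence (E) fails. ∎

### 3.3 Removing the Taper

The taper is unnecessary when control of the state distribution never becomes arbitrarily weak.

**Definition:** A law is *nondegenerate* if, for each initial state, there is $\eta>0$ with the following property. For every $t$ and all distinct $\mu,\nu\in K_t$, some $\mu',\nu'\in K_t$ satisfy
$$\nu'-\mu'=\eta\,\frac{\nu-\mu}{\|\nu-\mu\|}.$$

Every deterministic law is nondegenerate with $\eta=1$. Indeed, $K_t$ then consists of all distributions on the states reachable at stage $t$, and we may normalize the positive and negative parts of $\nu-\mu$.

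**Theorem 5:** For a nondegenerate law, (U), (P), (E) and steerability are equivalent.

**Proof:** By Theorem 4 it suffices to derive (U) from steerability. Use the notation of the proof of Theorem 2, and let $\mu,\nu\in K_k$. Some $\nu_1\in K_l$ has $\nu v_k\le l-k+\nu_1v_l$. Choose $\mu_1\in K_{k,l}(\mu)\subseteq K_l$ within $d(k,l)$ of $\nu_1$. Then $\mu v_k\ge\mu_1v_l$, and nondegeneracy gives $(\nu_1-\mu_1)v_l\le\eta^{-1}d(k,l)\omega_l$. Thus
$$\omega_k\le l-k+\eta^{-1}d(k,l)\,\omega_l .$$
For $l=\lceil(1+\epsilon)k\rceil$ and large $k$, the coefficient of $\omega_l$ is at most $1/2$. The iteration leading to (3) therefore applies to $\omega_k$, and (1) gives (U). ∎

We can also say exactly how far the original hypothesis can be relaxed in terms of one-step coefficients.

**Corollary 6:** For a sequence $a_t\in[0,1]$, the following are equivalent.

(a) For every $\theta>1$, $\prod_{k\le t<\lceil\theta k\rceil}a_t\to0$ as $k\to\infty$.

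(b) Every law with $\tau_1(P_t(x_t))\le a_t$ for all $t,x$ has property (U).

(c) Every two-state law with $c(P_t(x_t))\le a_t$ for all $t,x$ has property (E).

**Proof:** By Theorem 2, (a) implies (b). Since $\tau_1\le c$, (b) implies (c).

Suppose (a) fails. Then for some $\theta>1$ and $\gamma>0$, the product is at least $\gamma$ on infinitely many disjoint intervals $[k_j,l_j)$ with $l_j=\lceil\theta k_j\rceil$. At stage $k_j$, give both states two actions. One leads to state 1. The other leads to state 2 with probability $a_{k_j}$, and otherwise to state 1. At every other stage $t$ there is no choice: state 1 persists, and state 2 persists with probability $a_t$.

This law has $c(P_t(x_t))\le a_t$ and $d(k_j+1,l_j)\ge\gamma$. For $1<\theta'<\theta$ and large $j$, we have $\lceil\theta'(k_j+1)\rceil\le l_j$. By Lemma 3(b) the law is not steerable, so (E) fails by Theorem 4. ∎

Thus $t(1-a_t)\to\infty$ is sufficient. The bound $a_t=1-C/t$ for large $t$ is insufficient for every constant $C>0$, although it makes every strategy weakly ergodic.

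## 4. Extensions and Conclusions

For countable states, finite action sets and bounded rewards, we have proved
$$\sigma(k)=o(k)\iff\text{(U)}\implies\text{(P)}\implies\text{(E)}\iff\text{steerability}.$$
The two middle implications reverse for nondegenerate laws. The appendix shows that neither reverses in general, and that (P) is not a Borel property. Hence no condition built from continuous functions of the transition probabilities by countably many limits, suprema and comparisons can characterize (P). Such conditions do characterize its uniform and tapered versions, by Theorems 1 and 4.

The necessity statements concern the definition of average optimality in section one, which is stronger than maximizing the lower limit of average reward. We have not treated uncountable state spaces or unbounded rewards, and we do not know whether the logarithm in Theorem 1 can be removed.

## APPENDIX

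Let $\mathcal L$ be the space of laws on states $1,\dots,6$ with $2,3,2,1,1,1$ actions, respectively, at every stage. It is compact and metrizable in the product topology.

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. Trees are topologized through their indicator functions. The trees without an infinite branch form a complete coanalytic set, which is therefore not Borel (Kechris [1995], Theorem 27.1).

**Theorem 7:** The laws in $\mathcal L$ with property (P) form a complete coanalytic set. Moreover, (P) fails for some steerable law in $\mathcal L$ under which every strategy is weakly ergodic.

**Proof:** Consider quadruples consisting of a law, a reward sequence and two strategies $x^*,x$. PFH optimality of $x^*$ says that, for every $m$, there are $N>m$ and an $N$-optimal string of $N$ policies agreeing with $x^*$ before stage $m$. This is a Borel condition. So is failure, at some initial state, of the inequality defining average optimality. By projection, the laws without (P) form an analytic set.

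It remains to map trees $T$ continuously to laws so that (P) fails exactly when $T$ has an infinite branch.

*Construction.* Assign a nonempty open interval $I_\alpha\subseteq(0,1)$ to each finite sequence $\alpha$. Do this so that the one-term extensions of $\alpha$ receive disjoint intervals whose closures lie in $I_\alpha$. Two intervals then meet only if one sequence extends the other. The intervals along an infinite branch have a common point.

List the finite sequences without repetition as $\alpha_0,\alpha_1,\dots$. Put $J_k=I_{\alpha_j}$ if $2^j\le k<2^{j+1}$ and $\alpha_j\in T$. For all other $k\ge0$, let $J_k$ be the empty interval $(0,0)$.

At stage 0 every action leads to state 1. The later transitions are as follows.

* In state 1 at stage $k\ge1$, action $A$ leads to state 2 with probability $2^{-k}$, and action $B$ leads to state 3 with that probability. Otherwise the state remains 1.
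* At stage $k\ge1$, each of the states $4,5,6$ persists with probability $(k+1)/(k+2)$ and otherwise leads to state 1.
* Write $J_k=(a,b)$. At stage $k+1$, the two actions of state 3 give the distributions
$$p'=\tfrac13(2-a,\,1+a,\,0),\qquad p''=\tfrac13(b,\,1-b,\,2)$$
on states $4,5,6$. State 2 offers these and also $p^0=\frac13(1,1,1)$.

Each transition probability depends on at most one coordinate of $T$, so the map is continuous.

*Average optimality.* Under any strategy, the probability of being outside state 1 at stage $t\ge1$ is at most
$$2^{1-t}+\frac1{t+1}\sum_{k\ge1}2^{-k}(k+3)=O(1/t).$$
Starting at another stage or state adds only another $O(1/t)$ term. Thus every strategy is weakly ergodic and the law is steerable. Furthermore, $V(x;N)=\sum_{k<N}r_k(1,x_k(1))+o(N)$. It follows that $x$ is average optimal exactly when the shortfalls
$$\ell_k(x)=\max\{r_k(1,A),r_k(1,B)\}-r_k(1,x_k(1))$$
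satisfy $\sum_{k<N}\ell_k(x)=o(N)$.

*Finite horizon optima.* For $h=(h_4,h_5,h_6)$, put $\xi=h_5-h_4$ and $\zeta=h_6-h_4$. With $J_k=(a,b)$, the value of the extra action in state 2 is
$$\psi_k(h)=\max\{p^0h,p'h,p''h\}-\max\{p'h,p''h\}=\tfrac13\max\{0,\min(\zeta-a\xi,\ b\xi-\zeta)\}.$$
It is positive exactly when $\xi>0$ and $\zeta/\xi\in J_k$. It is positively homogeneous, and $|\psi_k(h)-\psi_k(h')|\le\operatorname{sp}(h-h')$.

Fix $r$ and $N$, let $v_t$ be the optimal values, and let $1\le k\le N-2$. For $s=4,5,6$, put $H^N_s=\sum_{t<N}r_t(s)/(t+1)$. Up to a constant independent of $s$,
$$v_{k+2}(s)=(k+3)\sum_{t=k+2}^{N-1}\frac{r_t(s)}{t+1}.$$
The right side lies between $(k+3)H_s^N-(k+2)(k+3)$ and $(k+3)H_s^N$. The immediate rewards in states 2 and 3 change $v_{k+1}(2)-v_{k+1}(3)$ by at most 1. Hence the advantage of $A$ over $B$ in state 1 at stage $k$ is within $\epsilon_k=2^{-k}(k+3)^2$ of
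$$r_k(1,A)-r_k(1,B)+2^{-k}(k+3)\,\psi_k(H^N).\tag{6}$$
State 1 has positive probability at stage $k$, so every $N$-optimal strategy takes a maximizing action there.

*If (P) fails, $T$ has an infinite branch.* Let $x^*$ be PFH optimal but not average optimal. Then $\ell_k(x^*)>\epsilon_k$ for infinitely many $k\ge1$. Given two such stages $k,k'$, choose $N\ge\max(k,k')+2$ and an $N$-optimal strategy agreeing with $x^*$ at both. By (6), both $\psi_k(H^N)$ and $\psi_{k'}(H^N)$ are positive. Thus $J_k$ and $J_{k'}$ meet. Their sequences therefore belong to $T$, and one extends the other. Each sequence is attached to only finitely many stages, so $T$ contains an infinite chain and hence an infinite branch.

*If $T$ has an infinite branch, (P) fails.* Let $\lambda$ lie in all the intervals along the branch. At every stage, pay 1 for action $B$ in state 1, pay 1 in state 5, and pay $\lambda$ in state 6. All other rewards are zero. Then
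$$H^N=(0,1,\lambda)\sum_{t<N}\frac1{t+1},$$
so $\psi_k(H^N)\to\infty$ as $N\to\infty$ whenever $\lambda\in J_k$. By (6), every PFH optimal strategy takes $A$ throughout $[2^j,2^{j+1})$ for each $\alpha_j$ on the branch. Its mean shortfall is at least $1/2$ at each such horizon $2^{j+1}$, so it is not average optimal. ∎

**Corollary 8:** Within $\mathcal L$, (E) does not imply (P), and (P) does not imply (U).

**Proof:** The first assertion follows from Theorems 4 and 7. For the second, $\sigma(k)$ is a supremum of continuous functions on $\mathcal L$. By Theorem 1, the laws with (U) therefore form a Borel set. This set is contained in the non-Borel set of laws with (P), so the inclusion is strict. ∎
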